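# Neural Coding as a Localization Problem: Pisot Numbers Are Exactly the Slowest Grid Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long $n$ Poisson grid cells must be observed to locate a position within $\rho$, and how this time depends on the ratio $\theta$ between successive scales. The time has order $\log(1/\rho)\log\log(1/\rho)/n$ if and only if $\theta$ is a Pisot number, and it is smaller otherwise. For algebraic ratios that are neither Pisot nor Salem, such as $3/2$ and $\sqrt2$, an explicit code reaches the order $\log(1/\rho)/n$, which no binary rate code can beat. The results hold on the line and for hexagonal grids in the plane.

## 1 Introduction

A grid cell of the entorhinal cortex fires on a hexagonal lattice of locations. These cells form modules with a common period, and successive periods are roughly in geometric progression, with ratio near $1.4$ [2]. Optimality principles have been used to predict the ratios $\sqrt e$ [3], $3/2$ [4] and $\sqrt2$ [5].

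Much of the theory concerns the range of the code or its Fisher information [6, 7]. Vágó and Ujfalussy [8] related the range to Diophantine properties of the scales, and singled out the golden ratio for two modules. Lenninger et al. [9] studied, by approximation and simulation, the time that periodic codes need to avoid large errors.

Ost and Reynaud-Bouret [1] gave a rigorous theory of the time needed to discriminate two *given* positions. Their grid codes live on a circle and each period divides the previous one. They list non-integer ratios and hexagonal grids among the limitations of their method.

We keep their model of neurons and change the task. A rat that has lost its bearings has no pair of candidate positions, and must exclude all wrong positions at once.

> **Definition.** Fix $\alpha\in(0,1)$. The *localization time* $T_{loc}(f,\rho)$ of a code $f$ is the infimum of the observation times for which some estimator satisfies $\mathbb P_s(|\hat s-s|>\rho)\le\alpha$ at every position $s$. For a family $\mathcal F$ of codes with $n$ neurons, $T_{loc}(\mathcal F,\rho)=\inf_{f\in\mathcal F}T_{loc}(f,\rho)$.

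**Problem 1** is to find the scale ratios that make localization slowest. **Problem 2** is to decide whether a specific ratio, such as $3/2$, can compete with the best of all codes.

Let $\mathcal B$ be the class of all binary codes, $\mathcal G_\theta$ the grid codes of ratio $\theta$, and $\bar{\mathcal G}$ the grid codes of [1]. Definitions, including those of Pisot and Salem numbers, are in Section 2.1. Put $\mathcal L=\log(1/\rho)$.

**Theorem 1.** *Fix $\theta$, on the line or in the plane. There is a constant $C$ such that the following holds as $\rho\to0$, uniformly in $n\ge C\mathcal L^2$.*

*(a) If $\theta$ is a Pisot number, then $T_{loc}(\mathcal G_\theta,\rho)\asymp\mathcal L\log\mathcal L/n$. The same is true of $T_{loc}(\bar{\mathcal G},\rho)$.*

*(b) For every other $\theta$, $T_{loc}(\mathcal G_\theta,\rho)=o(\mathcal L\log\mathcal L/n)$.*

*(c) If $\theta$ is algebraic and neither Pisot nor Salem, or lies outside a fixed set of Hausdorff dimension zero, then*
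$$T_{loc}(\mathcal G_\theta,\rho)\asymp T_{loc}(\mathcal B,\rho)\asymp\mathcal L/n .$$
*For an algebraic non-Pisot $\theta$ with no conjugate of modulus one, this holds as soon as $n\ge C\mathcal L$.*

The obstruction in (a) is that some shifts of the position disturb essentially a bounded number of modules. Such homoclinic pairs are known to prevent the denoising of chaotic orbits [11], which have also been used as analog codes [10]. Part (b) rests on Pisot's theorem [12].

The main contribution is (c) for algebraic ratios. For typical $\theta$, the Erdős–Kahane argument [14] shows that distant positions are separated by a positive proportion of the modules, and a union bound then suffices. For algebraic ratios, the general results we know give only logarithmically many separating modules [15, 16]. A positive proportion for $\sqrt2$ would imply that its binary digits change with positive lower frequency, which to our knowledge is open.

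We therefore bound the *total* weight of all confusable positions. The proof gains a fixed factor on blocks of geometrically growing length, as in work of Varjú [17] and Kittle [18] on Bernoulli convolutions. Their gain comes from entropy. Ours comes from Riemann's addition formula for theta functions, which Regev and Stephens-Davidowitz [19] combined with the Cauchy–Schwarz inequality to study lattices.

Section 2 reduces localization to the estimate of one integral. Section 3 solves Problem 1 and Section 4 solves Problem 2. Section 5 gives examples, Section 6 is a discussion, and Section 7 contains auxiliary results.

## 2 Localization time

### 2.1 Model and notation

We treat two geometries together.

- **Line:** $D=1$, $\mathbb K=\mathbb R$, $\Lambda=\mathbb Z$, $\mathbb F=\mathbb Q$.
- **Plane:** $D=2$, $\mathbb K=\mathbb C$, $\Lambda=\mathbb Z[\omega]$ with $\omega=e^{i\pi/3}$, $\mathbb F=\mathbb Q(\omega)$.

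Nonzero elements of $\Lambda$ have modulus at least $1$. We write $\|u\|$ for the distance from $u$ to $\Lambda$. Positions lie in $\mathbb S=[0,1/3]^D$, which has diameter less than $1/2$.

**Binary codes.** Fix $\mu>1$. A code in $\mathcal B$ consists of measurable functions $f_1,\dots,f_n:\mathbb K\to\{1,\mu\}$. Under $\mathbb P_s$, the neurons are independent Poisson processes of rates $f_i(s)$, observed on $[0,T]$. The spike counts are sufficient statistics.

**Grid codes.** A grid neuron of frequency $\kappa\in\mathbb K$, $|\kappa|\ge1$, has rate $\mu$ exactly when $\kappa s \bmod\Lambda$ lies in its *field*. The field is a ball of $\mathbb K/\Lambda$ of radius at most $1/2$.

For $\theta\in\mathbb K$ with $|\theta|>1$, the class $\mathcal G_\theta$ consists of the codes with frequencies in $\{1,\theta,\theta^2,\dots\}$. The fields and the number of neurons in each module are free. In the plane, $\arg\theta$ is the angle between successive modules. In the class $\bar{\mathcal G}$, we have $D=1$ and the frequencies are positive integers, each dividing the next.

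**Pisot and Salem numbers.** Conjugates are taken over $\mathbb F$. Let $\theta$ be an algebraic integer whose other conjugates lie in the closed unit disc. It is *Pisot* if they all lie in the open disc, and *Salem* otherwise. For $\theta>1$ on the line, these are the usual notions.

The constants $c,C>0$ may change from line to line and depend only on $\theta,\mu,\alpha$. We always assume that $\rho$ is small.

### 2.2 A lower bound for all codes

**Proposition 2.** *We have $T_{loc}(\mathcal B,\rho)\ge c\mathcal L/n$.*

*Proof.* This is Fano's argument. Let $S$ be uniform on $\mathbb S$. The divergence of $\mathbb P_s$ from the law with all rates equal to $1$ is at most $nT\mu\log\mu$. Hence the mutual information satisfies $I(S;\hat s)\le CnT$.

The event $|\hat s-S|\le\rho$ has probability at least $1-\alpha$. It would have probability at most $C\rho^D$ if $S$ and $\hat s$ were independent. So $I(S;\hat s)\ge(1-\alpha)\log(1/(C\rho^D))-\log2$. ∎

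### 2.3 From two-point tests to localization

All our upper bounds use the following code.

**Example 3 (Regular code).** Put
$$\ell=\lceil\mathcal L/\log|\theta|\rceil,\qquad q=\lceil\sqrt\ell\rceil,\qquad r=\lfloor n/(2\ell q^D)\rfloor .$$
Then $r\ge1$ when $n\ge C\mathcal L^2$. For $0\le j<2\ell$ and each $a\in q^{-1}\Lambda/\Lambda$, take $r$ neurons of frequency $\theta^j$ whose field has center $a$ and radius $1/4$. The remaining neurons are ignored.

For a parameter $\tau\ge1$, define
$$\phi(u)=\frac{\sum_{m\in\Lambda}e^{-\tau|u+m|^2}}{\sum_{m\in\Lambda}e^{-\tau|m|^2}},\qquad \Phi_L(x)=\prod_{j=0}^{L-1}\phi(\theta^jx).$$
The total weight of confusable positions will be measured by
$$B_\tau(L)=|\theta|^{DL}\int_\Omega\Phi_L(x)\,dx,\qquad\Omega=\Big\{x\in\mathbb K:\ \frac1{2|\theta|}<|x|\le\frac12\Big\}.$$

By Lemma 13, $\log\Phi_L$ is $C\tau|\theta|^L$-Lipschitz. Also, $\Omega$ fills a fixed proportion of any ball of radius at most $1$ centered in $\Omega$. Therefore, for $x\in\Omega$,
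$$\Phi_L(x)\le C\tau^D|\theta|^{DL}\int_{x'\in\Omega,\ |x'-x|\le|\theta|^{-L}/\tau}\Phi_L(x')\,dx'. \tag{1}$$

**Proposition 4.** *There is $c_0>0$ with the following property. If $\tau=c_0nT/\ell\ge1$ and $1\le w\le\ell$, then the regular code admits an estimator with*
$$\sup_{s\in\mathbb S}\mathbb P_s(|\hat s-s|>\rho)\le C\ell^7\tau^De^{C\tau w/\ell}B_\tau(w).$$

*Proof.* For $0\le l<\ell$, let $p_l(y)$ be the likelihood at $y$ of the counts in modules $l,\dots,l+w-1$. Call $y\in\mathbb S$ a *winner* if
$$p_l(y)>p_l(y+\theta^{-l}x)\quad\text{for all }0\le l<\ell\text{ and }x\in\Omega .$$
Let $\hat s$ be any winner, if one exists.

Two points of $\mathbb S$ at distance more than $\rho$ differ by an element of some $\theta^{-l}\Omega$ with $0\le l<\ell$. Since $\Omega=-\Omega$, they cannot both be winners. So it suffices to bound the probability that the true position $s$ is not a winner.

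Fix $l$. For $x\in\Omega$, put $s'=s+\theta^{-l}x$ and $t_j=\|\theta^jx\|$. Suppose that $h$ neurons of the $w$ modules have different rates at $s$ and $s'$. Then
$$\mathbb E_s\sqrt{p_l(s')/p_l(s)}=\exp\big(-Th(\sqrt\mu-1)^2/2\big).$$
Markov's inequality, Lemma 14 and $rq^D\ge n/(4\ell)$ give, for a suitable $c_0$,
$$\mathbb P_s\big(p_l(s')\ge p_l(s)\big)\le\exp\Big(-\tau\sum_{j<w}t_j^2\,\mathbf 1_{\{t_j\ge C_0/q\}}\Big). \tag{2}$$
By Lemma 13 and $q^2\ge\ell$, this is at most $e^{C_0^2\tau w/\ell}\Phi_w(x)$.

Cover $\Omega$ by balls $O$ of radius $|\theta|^{-w}$ whose doubles have bounded overlap. The event in (2) depends on $x$ only through the rates at $s'$ in the $w$ modules. As $x$ ranges over $O$, each phase $\theta^{l+j}s'$ with $j<w$ stays in a ball of radius $1$. The rates are therefore determined by the membership of $x$ in at most $Cwq^D\le C\ell^2$ balls. Balls have VC dimension at most $3$, so at most $C\ell^6$ rate vectors occur.

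By (1), $\sum_O\sup_{O\cap\Omega}\Phi_w\le C\tau^DB_\tau(w)$. A union bound over the rate vectors, the balls $O$ and the $\ell$ values of $l$ finishes the proof. ∎

## 3 Results for Pisot ratios

### 3.1 Lower bound on the localization time

**Proposition 5.** *Consider grid neurons of frequencies $\kappa_1,\dots,\kappa_n$. Let $x_1,\dots,x_M$ have modulus at most $1$ and mutual distances larger than $2\rho$. Suppose that*
$$\sum_{l=1}^M\|\kappa_ix_l\|^{1/2}\le A\quad\text{for every }i.$$
*Then $T_{loc}(f,\rho)\ge cM\log M/n$ for $M\ge M_0$, where $c$ and $M_0$ depend only on $A,\mu,\alpha$.*

*Proof.* Let $S$ be uniform on $\mathbb S$, and put $\mathcal D_l(s)=\{i:f_i(s+x_l)\ne f_i(s)\}$. The density of $\kappa_iS\bmod\Lambda$ is at most $C$. A field and its translate by $u$ differ on a set of measure at most $C\|u\|$. Thus
$$\mathbb P\big(i\in\mathcal D_l(S)\cap\mathcal D_{l'}(S)\big)\le C\|\kappa_ix_l\|^{1/2}\|\kappa_ix_{l'}\|^{1/2}.$$
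It follows that $V(s)=\mu T\sum_{l,l'}|\mathcal D_l(s)\cap\mathcal D_{l'}(s)|$ satisfies $\mathbb EV(S)\le CA^2nT$.

Suppose that $nT\le cM\log M$ with $c$ small. Then $V(S)\le\frac1{10}M\log M$ with probability at least $(1+\alpha)/2$. Fix a position $s$ satisfying this bound. At least $M/2$ indices $l$ satisfy $\mu T|\mathcal D_l(s)|\le\frac15\log M$.

For these indices, let $E_l$ be the event that no neuron of $\mathcal D_l(s)$ spikes. Then
$$\mathbb P_s(E_l)\ge M^{-1/5},\qquad \frac{d\mathbb P_{s+x_l}}{d\mathbb P_s}\ge M^{-1/5}\ \text{ on }E_l,$$
and
$$\operatorname{Cov}_s(\mathbf 1_{E_l},\mathbf 1_{E_{l'}})\le\mu T|\mathcal D_l(s)\cap\mathcal D_{l'}(s)|.$$
The number of events $E_l$ that occur has mean at least $M^{4/5}/2$ and variance at most $M\log M$. By Chebyshev's inequality,
$$R_s:=\sum_{l=1}^M\frac{d\mathbb P_{s+x_l}}{d\mathbb P_s}\ge\frac{M^{3/5}}4$$
with probability $1-o(1)$ as $M\to\infty$, uniformly in such $s$.

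On the other hand, for any estimator,
$$\mathbb E\big[R_S\mathbf 1_{\{|\hat s-S|\le\rho\}}\big]\le\frac1{|\mathbb S|}\int_{|y|\le2}\sum_l\mathbb P_y(|\hat s-y+x_l|\le\rho)\,dy\le C,$$
because the events in the sum are disjoint. Hence $\mathbb P(|\hat s-S|\le\rho)\le(1-\alpha)/2+o(1)$, which is less than $1-\alpha$ for large $M$. ∎

**Corollary 6.** *If $\theta$ is Pisot, then $T_{loc}(\mathcal G_\theta,\rho)\ge c\mathcal L\log\mathcal L/n$. The same bound holds for $\bar{\mathcal G}$.*

*Proof.* For Pisot $\theta$ and $j\ge0$, the trace of $\theta^j$ over $\mathbb F$ lies in $\Lambda$. So $\|\theta^j\|$ decays geometrically as $j\to+\infty$, and it trivially does so as $j\to-\infty$. Apply Proposition 5 with $x_l=\theta^{-l}$ and $M=\lfloor\mathcal L/(2\log|\theta|)\rfloor$.

For $f\in\bar{\mathcal G}$, take $M=\lfloor\mathcal L/(2\log4)\rfloor$. Choose $x_l\in[4^{-l},2\cdot4^{-l})$ to be a multiple of the largest period not exceeding $4^{-l}$. If there is no such period, take $x_l=4^{-l}$. For any period $\lambda$ of the code, $\|x_l/\lambda\|$ vanishes if $\lambda\le4^{-l}$, and it is at most $2\cdot4^{-l}/\lambda$ otherwise. So Proposition 5 applies with $A=2\sqrt2$. ∎

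### 3.2 An upper bound for every ratio

Put $\Sigma(w)=\min_{x\in\overline\Omega}\sum_{j<w}\|\theta^jx\|^2$. Then $1/(4|\theta|^2)\le\Sigma(w)\le w$.

**Proposition 7.** *For every $\theta$, the regular code satisfies*
$$T_{loc}(f,\rho)\le\frac{C\ell\log\ell}{n\,\Sigma(\lceil\log\ell\rceil)}.$$

*Proof.* Take $w=\lceil\log\ell\rceil$. By Lemma 13, $B_\tau(w)\le C^we^{-\tau\Sigma(w)}$. Since $w/\ell\to0$ and $\Sigma(w)\ge c$, the bound in Proposition 4 is at most $\ell^Ce^{-\tau\Sigma(w)/2}$. Choose $\tau=C'\log\ell/\Sigma(w)$ with $C'$ large. Then $\tau\ge1$ and the error is at most $\alpha$. ∎

Corollary 6 and Proposition 7 prove Theorem 1(a), since the regular code of ratio $2$ belongs to $\bar{\mathcal G}$. By Lemma 15, $\Sigma(w)\to\infty$ when $\theta$ is not Pisot. This proves Theorem 1(b).

The result for $\bar{\mathcal G}$ also holds on the full circle used in [1]. Restricting positions to an arc only makes the task easier, and the upper bound only uses that two positions differ by at most $1/2$.

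> **Summary for Pisot ratios.** Every ratio allows localization in time $O(\mathcal L\log\mathcal L/n)$. This order is necessary exactly for Pisot ratios, whatever the fields and module sizes. It is also necessary for all nested codes.

## 4 Results for separating ratios

### 4.1 Which ratios are separating?

**Definition 8.** The ratio $\theta$ is *separating* if there are an integer $K\ge1$ and $\delta>0$ such that, for every integer $N\ge1$,
$$\tfrac14\le|x|\le|\theta|^N\quad\Longrightarrow\quad\max_{0\le j<KN}\|\theta^jx\|\ge\delta .$$

On the line, the next statement is essentially known [12, 15, 16]. We give a proof that covers both geometries. Throughout, we write $\theta^jx=m_j+e_j$ with $m_j\in\Lambda$ and $|e_j|=\|\theta^jx\|$.

**Proposition 9.** *An algebraic ratio that is neither Pisot nor Salem is separating. The non-separating ratios form a set of Hausdorff dimension zero.*

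*Proof.* **Algebraic ratios.** Let $P=\sum_{i=0}^dp_iX^i\in\Lambda[X]$ be a minimal polynomial of $\theta$ over $\mathbb F$. Take $\delta=\min(1/4,1/\sum|p_i|)$ and $K>d$. Suppose that $1/4\le|x|\le|\theta|^N$ and that $|e_j|<\delta$ for all $j<KN$. Then $m_0\ne0$.

For $j<KN-d$, the lattice point $\sum_ip_im_{j+i}=-\sum_ip_ie_{j+i}$ has modulus less than $1$, so it vanishes. Write
$$P(X)=(X-\theta)\sum_{i<d}g_iX^i,\qquad \xi_j=\sum_{i<d}g_im_{j+i}.$$
Then $\xi_j=\theta^j\xi_0$ for $j\le KN-d$. Each $g_i$ is a polynomial of degree $d-1-i$ in $\theta$, so the $g_i$ form a basis of $\mathbb F(\theta)$ over $\mathbb F$. Hence $\xi_0\neq0$.

Let $v_0$ be the place of $\mathbb F(\theta)$ given by its inclusion in $\mathbb K$. With normalized absolute values, $|\xi_0|_{v_0}\le C|\theta|^{DN}$. At every other place, $|\xi_j|_v\le C_v$, where $C_v=1$ for all but finitely many $v$:

- At a finite place, this holds because the $m_j$ are algebraic integers.
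- Any other infinite place comes from an embedding $\sigma$ that fixes $\mathbb F$ and moves $\theta$. Then $\sum_i\sigma(g_i)\theta^i=P(\theta)/(\theta-\sigma(\theta))=0$, so $\sigma(\xi_j)=-\sum_i\sigma(g_i)e_{j+i}$ is bounded.

Since $\theta$ is neither Pisot nor Salem, some place $v_1\ne v_0$ has $|\theta|_{v_1}>1$. Apply the product formula to $\xi_0$, using the bound on $\xi_{KN-d}$ at $v_1$. We get
$$1\le C|\theta|^{DN}|\theta|_{v_1}^{-KN}.$$
For large $K$, this is false for all $N\ge1$.

**The exceptional set.** It suffices to consider $1+1/R\le|\theta|\le R$ for fixed $R$. Put $\delta=1/(4(R+2)^2)$. If $\theta$ is not separating, then for each $K\ge3$ there are $N$ and $1/4\le|x|\le|\theta|^N$ with $|e_j|<\delta$ for all $j<KN$.

The corresponding $m_j$ are nonzero and satisfy $|m_{j+1}-\theta m_j|\le(R+1)\delta$. Thus
$$|m_{j+2}-m_{j+1}^2/m_j|\le(R+1)(R+2)\delta<1/2 .$$
So $(m_0,m_1)$ determines all $m_j$ with $j<KN$. Through the ratio of the last two, it determines $\theta$ within $C_R(1+1/R)^{-KN}$.

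There are at most $C_RR^{2DN}$ such pairs. For $0<t\le1$, the $t$-dimensional Hausdorff content of the exceptional set is therefore at most
$$C_R\sum_{N\ge1}R^{2DN}(1+1/R)^{-tKN}.$$
This tends to $0$ as $K\to\infty$. ∎

### 4.2 The total weight of confusable positions

Put $\gamma(y)=e^{-\tau|y|^2}$ and
$$W_L(x)=|\theta|^{DL}\int\Phi_L(x+y)\gamma(y)\,dy,\qquad W_L^*=|\theta|^{DL}\int_{|y|>|\theta|^{-L}/2}\Phi_L(y)\gamma(y)\,dy .$$
The function $\Phi_L$ is a sum of characters with nonnegative coefficients, and $\gamma$ has a positive Fourier transform. Hence
$$W_L(x)\le W_L(0)\le1+W_L^*. \tag{3}$$

The next inequality is the key step. It says that if little weight near $0$ lies outside the central peak, then many small weights cannot add up to a large one near any other point. Both sides involve the same $\tau$, which allows an induction.

**Proposition 10.** *For all $\theta$, $L$ and $x$,*
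$$W_L(x)^2\le\pi\,W_L(0)\,\sup_y\Phi_L(x+y)\gamma(y)+\sqrt2\,W_L(0)^{3/2}(W_L^*)^{1/2}.$$

*Proof.* Put $\varepsilon=|\theta|^{-L}/2$ and write
$$W_L(x)^2=|\theta|^{2DL}\iint\Phi_L(x+y)\Phi_L(x+y')\gamma(y)\gamma(y')\,dy\,dy'.$$
A ball of radius $2\varepsilon$ has volume at most $\pi|\theta|^{-DL}$. By (3), the region $|y-y'|\le2\varepsilon$ contributes at most the first term of the statement.

In the remaining region, substitute $y=a+b$ and $y'=a-b$. Then $dy\,dy'=2^Dda\,db$ and $\gamma(y)\gamma(y')=\gamma(a)^2\gamma(b)^2$. With $\psi$ from Lemma 13, the vectors $\Psi(a)=\bigotimes_{j<L}\psi(\theta^ja)$ satisfy
$$\Phi_L(a+b)\Phi_L(a-b)=\langle\Psi(a),\Psi(b)\rangle .$$
The region $|b|>\varepsilon$ therefore contributes $\langle G,G^*\rangle$, where
$$G=2^{D/2}|\theta|^{DL}\int\Psi(x+a)\gamma(a)^2da,\qquad G^*=2^{D/2}|\theta|^{DL}\int_{|b|>\varepsilon}\Psi(b)\gamma(b)^2db .$$

Undoing the substitution gives $|G|^2=W_L(2x)W_L(0)\le W_L(0)^2$. In the same way,
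$$|G^*|^2=|\theta|^{2DL}\iint_{|y+y'|>2\varepsilon,\ |y-y'|>2\varepsilon}\Phi_L(y)\Phi_L(y')\gamma(y)\gamma(y')\,dy\,dy'.$$
On this domain $|y|>\varepsilon$ or $|y'|>\varepsilon$, so $|G^*|^2\le2W_L(0)W_L^*$. The Cauchy–Schwarz inequality concludes the proof. ∎

**Theorem 11.** *If $\theta$ is separating, there are $\beta>0$ and $\tau_0$ such that $B_\tau(L)\le L^{-\beta\tau}$ for all $\tau\ge\tau_0$ and $L\ge1$.*

*Proof.* We write $B=B_\tau$. No constant below depends on $\tau$ or on the lengths.

**Step 1: splitting into two blocks.** We have $\Phi_{N+L}(x)=\Phi_N(x)\Phi_L(\theta^Nx)$. Apply (1) to $\Phi_N(x)$, exchange the integrals, and put $y=\theta^N(x-x')$. This gives
$$B(N+L)\le C\tau^D|\theta|^{DN}\int_\Omega\Phi_N(x')\Big[|\theta|^{DL}\int_{|y|\le1/\tau}\Phi_L(\theta^Nx'+y)\,dy\Big]dx'.$$
Since $\gamma(y)\ge e^{-1}$ for $|y|\le1/\tau$, we obtain
$$B(N+L)\le C\tau^DB(N)\sup_{x\in\theta^N\Omega}W_L(x). \tag{4}$$

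**Step 2: the weight outside the central peak.** The sets $\theta^{-i}\Omega$, $0\le i<L$, cover $\{|\theta|^{-L}/2<|y|\le1/2\}$. Dropping the first $i$ factors of $\Phi_L$ shows that $\theta^{-i}\Omega$ contributes at most $B(L-i)$ to $W_L^*$.

For $|y|>1/2$, we have $\gamma(y)\le e^{-\tau/8}\gamma(y)^{1/2}$. Moreover $\gamma^{1/2}=2^{D/2}\gamma*\nu$ for a Gaussian probability density $\nu$. Using (3), we get
$$W_L^*\le\sum_{t=1}^LB(t)+2e^{-\tau/8}W_L(0). \tag{5}$$

**Step 3: induction.** Take $K$ and $\delta$ from Definition 8, and put
$$a_0=\frac1{8|\theta|^2},\qquad a_1=\min\Big(\frac{a_0}4,\frac{\delta^2}2\Big),\qquad\beta=\frac{a_1}{2\log(2K+2)}.$$
For large $\tau$, we prove by induction on $L$ that
$$B(L)\le e^{-a_0\tau}L^{-\beta\tau}. \tag{6}$$
On $\Omega$ we have $\phi\le Ce^{-2a_0\tau}$. So $B(L)\le Ce^{-2a_0\tau}$ for $L\le2K+2$, and (6) holds in this range.

Let $L>2K+2$. Put $N=\lfloor L/(K+1)\rfloor$ and $L'=L-N$. Then $N\ge L/(2K+2)$ and $KN\le L'<L$. We may assume $\beta\tau\ge2$, so the induction hypothesis gives $\sum_{t\le L'}B(t)\le2e^{-a_0\tau}$. By (3) and (5), for large $\tau$,
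$$W_{L'}(0)\le2,\qquad W_{L'}^*\le6e^{-a_0\tau}.$$

Let $x\in\theta^N\Omega$. If $|y|\le1/4$, then $1/4\le|x+y|\le|\theta|^N$, and separation gives $\Phi_{L'}(x+y)\le Ce^{-\delta^2\tau}$. If $|y|>1/4$, then $\gamma(y)\le e^{-\tau/16}$. Since $a_1\le1/32$, Proposition 10 yields $W_{L'}(x)\le Ce^{-a_1\tau}$.

Now (4), together with (6) at $N$, gives
$$B(L)\le C\tau^De^{-a_1\tau}(2K+2)^{\beta\tau}\,e^{-a_0\tau}L^{-\beta\tau}=C\tau^De^{-a_1\tau/2}\,e^{-a_0\tau}L^{-\beta\tau}.$$
For large $\tau$, independently of $L$, we have $C\tau^De^{-a_1\tau/2}\le1$. This proves (6). ∎

### 4.3 Optimal codes

**Corollary 12.** *If $\theta$ is separating, the regular code satisfies $T_{loc}(f,\rho)\le C\mathcal L/n$. If $\theta$ is also algebraic with no conjugate of modulus one, then $q$ can be taken constant, so that $n\ge C\mathcal L$ neurons suffice.*

*Proof.* Apply Proposition 4 with $w=\ell$ and a constant $\tau\ge\max(1,\tau_0,8/\beta)$. By Theorem 11, the error is at most $C/\ell$. The observation time is $\tau\ell/(c_0n)$.

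For the second assertion, take $\delta$ and $C_1$ from Lemma 16, and fix $q\ge C_0/\delta$. The right side of (2) is then at most
$$e^{\tau}\exp\Big(-\frac{\tau}{C_1}\sum_{j<w}t_j^2\Big).$$
The rest of the proof of Proposition 4 is unchanged, and bounds the error by $C\ell^7\tau^De^\tau B_{\tau/C_1}(\ell)$. For a large constant $\tau$, this tends to $0$. ∎

Together with Propositions 2 and 9, this proves Theorem 1(c).

> **Summary for separating ratios.** Equal modules with equally spaced fields localize every position in time $O(\mathcal L/n)$. Up to a constant, no binary code is faster. This covers all algebraic ratios other than Pisot and Salem numbers, and all ratios outside a set of dimension zero.

## 5 Illustration

| Geometry | Ratio $\theta$ | Arithmetic type | Order of $nT_{loc}(\mathcal G_\theta,\rho)$ |
|---|---|---|---|
| line or plane | $2$, the golden ratio | Pisot | $\mathcal L\log\mathcal L$ |
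| line or plane | $1.4655\ldots$, root of $X^3-X^2-1$ | Pisot | $\mathcal L\log\mathcal L$ |
| line or plane | $3/2$, $7/5$ | not algebraic integers | $\mathcal L$ |
| line or plane | $\sqrt2$, $\sqrt3$ | conjugate to $-\theta$ | $\mathcal L$ |
| plane | $2e^{i\pi/6}$ | conjugate to $-\theta$ | $\mathcal L$ |
| plane | $\sqrt3e^{i\pi/6}=1+\omega$ | Pisot | $\mathcal L\log\mathcal L$ |

In the plane, orientation matters as much as scale. The ratio $2$ is slow with aligned modules and optimal when successive modules are turned by $30^\circ$. For $\sqrt3$, the opposite holds. For every modulus $|\theta|>1$, all angles outside a set of dimension zero are optimal.

## 6 Conclusion, discussion and perspectives

**On nested codes.** Requiring each period to divide the previous one costs exactly a factor $\log\log(1/\rho)$. Such a code has about $\mathcal L$ nearly independent opportunities for an error, and all must be avoided. With a separating ratio, the finer modules keep checking the coarser ones.

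**On Bernoulli convolutions.** On the line, $|\cos\pi u|\le e^{-\pi^2\|u\|^2/2}$. Summing Theorem 11 over $L$ therefore shows that $\xi\mapsto\prod_{j\ge1}\cos(\pi\theta^{-j}\xi)$ lies in $L^p(\mathbb R)$ for some finite $p$. So for separating $\theta$, some convolution power of the Bernoulli convolution with parameter $1/\theta$ has a continuous density. This is an integrability statement, whereas the recent formula of [20] concerns dimension.

**Limitations and open problems.** For Salem numbers, and for particular transcendental ratios such as $\sqrt e$, we only prove that $nT_{loc}$ lies between $c\mathcal L$ and $o(\mathcal L\log\mathcal L)$. We do not know whether every non-Pisot ratio is optimal.

Theorem 11 itself does not extend to all of them. By (1), its conclusion forces $\Sigma(L)\ge c\log L-C$. For the two quartic Salem numbers in $(1,2)$, the Fourier lower bound of [21, Theorem 7.9] gives $\Sigma(L)=o(\log L)$; see also [22].

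Finally, our constants are not uniform in $\theta$, and we make no claim about the computational cost of decoding. Animals have few modules, so these asymptotic results do not by themselves explain the measured ratio.

## 7 Auxiliary results

**Lemma 13.** *For $\tau\ge1$, the function $\phi$ has positive Fourier coefficients, and*
$$e^{-\tau\|u\|^2}\le\phi(u)\le\min\big(1,Ce^{-\tau\|u\|^2}\big),\qquad|\nabla\log\phi|\le C\tau .$$
*There is a bounded continuous map $\psi:\mathbb K\to\mathbb R^{\Lambda/2\Lambda}$ such that $\phi(u+v)\phi(u-v)=\langle\psi(u),\psi(v)\rangle$.*

*Proof.* Poisson summation gives the positivity, and hence $\phi\le\phi(0)=1$. Choose $u$ modulo $\Lambda$ with $|u|=\|u\|$. Pairing $m$ with $-m$ gives the lower bound. The other two bounds follow from
$$\sum_m(1+|u+m|)e^{-\tau(|u+m|^2-|u|^2)}\le C,$$
where each term is largest at $\tau=1$.

The map $(m,m')\mapsto(m+m',m-m')$ is a bijection from $\Lambda^2$ onto the pairs that are congruent modulo $2\Lambda$. By the parallelogram law, the last identity holds with
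$$\psi_k(u)=\frac{\sum_{m\in k}e^{-2\tau|u+m/2|^2}}{\sum_{m\in\Lambda}e^{-\tau|m|^2}},\qquad k\in\Lambda/2\Lambda. \qquad∎$$

**Lemma 14.** *There is $C_0$ with the following property. If $t=\|u-v\|\ge C_0/q$, then at least $cq^Dt^2$ of the balls of radius $1/4$ centered on $q^{-1}\Lambda/\Lambda$ contain $u$ and not $v$.*

*Proof.* Let $O_u$ and $O_v$ be the balls of radius $1/4$ around $u$ and $v$. We must count the centers in $O_u\setminus O_v$. If $t\ge1/2$, this set contains the interior of $O_u$. If $t<1/2$, only one lift of $O_v$ meets a given lift of $O_u$, and the difference contains an open ball of radius $t/2$.

Since $t<3/4$, in both cases it contains a ball of radius $t/3$. When $qt\ge C_0$, such a ball holds at least $c(qt)^D\ge cq^Dt^2$ points of $q^{-1}\Lambda$. ∎

**Lemma 15.** *If $\Sigma(w)$ is bounded, then $\theta$ is Pisot.*

*Proof.* By compactness, some $x\neq0$ has $\sum_j|e_j|^2<\infty$. On the line, the conclusion is Pisot's theorem [12]. We recall the proof from [13, Chapter I], which also works in the plane.

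The numbers $d_j=m_j-\theta m_{j-1}$ are square summable. Column operations and Hadamard's inequality give
$$\big|\det(m_{i+j})_{0\le i,j\le N}\big|\le C|\theta|^N\prod_{j=1}^N\Big(\sum_{i\ge j}|d_i|^2\Big)^{1/2}\longrightarrow0 .$$
These determinants lie in $\Lambda$, so they vanish for large $N$. By Kronecker's criterion, $F(z)=\sum m_jz^j$ is a rational function over $\mathbb F$.

Fatou's lemma says that the reciprocal poles of a rational power series with integer coefficients are algebraic integers. Applying it to the coordinates of $F$ in a basis of $\Lambda$ gives the same conclusion for $F$.

Since $F(z)=x/(1-\theta z)-\sum e_jz^j$ and $e_j\to0$, the only pole of $F$ in the closed unit disc is $1/\theta$. The conjugates of a pole are poles. So $\theta$ is Pisot. ∎

**Lemma 16.** *Let $\theta$ be algebraic with no conjugate of modulus one. There are $\delta>0$ and $C_1\ge1$ such that, for all $x$ and $w$, the numbers $t_j=\|\theta^jx\|$ satisfy*
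$$\sum_{j<w}t_j^2\le C_1\Big(1+\sum_{j<w}t_j^2\,\mathbf 1_{\{t_j\ge\delta\}}\Big).$$

*Proof.* Take $P$ and $\delta$ as in the first part of the proof of Proposition 9. Redefine $e_j$ to be $0$ outside $0\le j<w$, and put $h_j=\sum_ip_ie_{j+i}$. These numbers are bounded. Apart from at most $2d$ boundary indices, $h_j$ vanishes unless one of $|e_j|,\dots,|e_{j+d}|$ is at least $\delta$. Hence
$$\sum_j|h_j|^2\le C\big(1+\#\{j<w:t_j\ge\delta\}\big).$$
By Parseval's identity, $\sum|h_j|^2\ge\min_{|z|=1}|P(z)|^2\sum|e_j|^2$, and this minimum is positive. ∎
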